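\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\rm U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Necessary and sufficient conditions for hidden convexity of quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize when the image of $m+1$ quadratic functions plus the nonnegative orthant is convex. The number $m$ is arbitrary, and we assume only that some nonnegative combination of the functions is strictly convex. Convexity is equivalent to a recession condition on certain affine subspaces of dimension at most $m(m-1)$, whatever the number of variables. We also give an explicit condition on the data that is always sufficient, is necessary for almost all linear terms, and is necessary for all linear terms when the cone of convex multipliers is polyhedral. The main theorem of Huy, Hung, Nghi, Tuan and Tuyen [{\it arXiv:2601.13511}] is a special case. Finally, we show that hidden convexity can be decided in polynomial time for each fixed $m$, and that deciding it is coNP-hard when $m$ is part of the input.
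\end{abstract}

\section{Introduction}

A nonconvex quadratic program may still have the duality theory of a convex one. The trust-region problem is the best known case, and the S-lemma is the usual explanation. Both rest on a geometric fact. For quadratic functions $f,g_1,\ldots,g_m$ on $\R^n$, put
$$
\U(f,g_1,\ldots,g_m):=\{(f(x),g_1(x),\ldots,g_m(x)):x\in\R^n\}+\R^{m+1}_+ .
$$
The system has \emph{hidden convexity} if this set is convex. Together with Slater's condition, hidden convexity yields the S-lemma and strong duality by separation (see \cite{Source}).

For $m=1$ the set is always convex \cite{TuyTuan,BazanOpazo}; see also Polyak \cite{Polyak}. The convexity of the joint range of two quadratic functions is characterized in \cite{BazanOpazo} and can be tested in polynomial time \cite{NguyenChuSheu}.

For $m\ge2$ convexity can fail. Sufficient conditions were found for extended trust-region systems \cite{JeyakumarLi,Bomze} and for systems given by $Z$-matrices \cite{JeyakumarLeeLi}. Huy, Hung, Nghi, Tuan and Tuyen \cite[Theorem~3.1]{Source} proved convexity when all $g_i$ are convex, some $g_{i_0}$ is strictly convex, and a convex function $f+\lambda g_{i_0}$ shares a nonzero recession direction with the remaining $g_i$. Later, Tuan and Huy \cite{TuanHuy} settled the case of three homogeneous forms.

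Two other lines of work are close to ours. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK,KW} gave sufficient conditions for the semidefinite relaxation to have the correct optimal value, mainly when the cone of convex multipliers is polyhedral. Their necessary and sufficient conditions in \cite{WK2} concern a different property, convex hull exactness. Dymarsky \cite{Dymarsky} and Dymarsky, Gryazina, Volodin and Polyak \cite{DGVP} studied the joint range through its intersections with supporting hyperplanes. They obtained certificates of nonconvexity, converses under additional conditions, and a randomized test for generic maps.

The following question, posed in \cite{Source}, is the subject of this paper:

\smallskip
{\it Exactly which quadratic systems have hidden convexity?}
\smallskip

We answer it for all $m$ and $n$, provided that some nonnegative combination of $f,g_1,\ldots,g_m$ is strictly convex. This is weaker than the strict convexity of $g_{i_0}$ required in \cite{Source}, and none of the functions has to be convex. Our contributions are the following.

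$\bullet$ Hidden convexity is equivalent to a recession condition on the solution sets of lexicographic weighted-sum problems. Only solution sets of dimension at most $m(m-1)$ matter (Theorem~\ref{main}). No bound smaller than $2m-O(\sqrt m)$ works in general.

$\bullet$ An explicit condition ${\rm(H)}$ on the data implies hidden convexity and is strictly weaker than the hypotheses of \cite[Theorem~3.1]{Source}. For every admissible choice of Hessians, it is also necessary for almost all linear terms (Theorem~\ref{tilt}).

$\bullet$ In the polyhedral case, ${\rm(H)}$ is necessary without exception (Theorem~\ref{poly}). In particular, the sufficient condition of \cite{Source} for nonconvex trust-region problems with linear inequalities is necessary.

$\bullet$ Hidden convexity is decidable in polynomial time for fixed $m$. For variable $m$ the problem is coNP-hard, even if all $g_i$ are strictly convex (Theorem~\ref{complexity}).

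The proofs use the faces of the convex hull of $\U(f,g_1,\ldots,g_m)$, the Borsuk--Ulam theorem and Sard's theorem.

Section~2 fixes notation and proves three lemmas. Section~3 contains the characterizations, a comparison with earlier assumptions, and examples. Section~4 treats the recognition problem, and Section~5 draws the consequences for quadratic programming.

\section{Notation and preliminaries}

Inequalities between vectors are componentwise, and $e_i$ denotes a standard unit vector. A \emph{flat} is a nonempty affine subspace. For a nonempty set $S$, convex or not, we write
$$
S^\infty:=\{d: y+td\in S\ \ \forall y\in S,\ \forall t\ge0\}.
$$

Let $m,n\ge1$. We put $g_0:=f$, $g:=(g_0,\ldots,g_m)$ and $\U:=\U(g)$, where
$$
g_i(x)=x^TB_ix+b_i^Tx+\beta_i,\qquad i=0,\ldots,m,
$$
and the $B_i$ are arbitrary real symmetric matrices. For $\gamma\in\R^{m+1}$ and $v\in\R^n$, let
$$
g_\gamma:=\sum_{i=0}^m\gamma_ig_i,\quad B(\gamma):=\sum_{i=0}^m\gamma_iB_i,\quad b(\gamma):=\sum_{i=0}^m\gamma_ib_i,\quad Q(v):=(v^TB_iv)_{i=0}^m .
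$$
With $Dg$ the Jacobian of $g$, we have
\begin{equation}\label{expand}
g(x+tv)=g(x)+tDg(x)v+t^2Q(v),\qquad \tfrac12\big(g(x+tv)+g(x-tv)\big)=g(x)+t^2Q(v).
\end{equation}

\emph{Throughout the paper we assume the following condition:}
\begin{description}
\item[${\rm(D)}$] $B(\hat\gamma)\succ0$ for some $\hat\gamma\in\R^{m+1}_+$.
\end{description}
After a small perturbation we may take $\hat\gamma>0$, and we fix such a vector. Then $g_{\hat\gamma}$ is coercive, and $\hat\gamma^TQ(v)>0$ for $v\ne0$.

Given $\gamma^1,\ldots,\gamma^m\in\R^{m+1}_+$ with $\gamma^m>0$, define
\begin{equation}\label{lex}
L_0:=\R^n,\qquad L_j:=\argmin_{x\in L_{j-1}}g_{\gamma^j}(x),\quad j=1,\ldots,m .
\end{equation}
The set of minimizers of a quadratic function over a flat is empty or a flat. If $L_m\neq\emptyset$, we call $L_m$ a \emph{lexicographic flat} of $g$. A shorter sequence ending with a positive vector also defines a lexicographic flat, because its last vector can be repeated.

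\begin{lemma}\label{closed}
The set $C:=\conv\U$ is closed, and $y\mapsto\hat\gamma^Ty$ is bounded below on $C$.
\end{lemma}

\begin{proof}
The points of $C$ are exactly those of the form
$$
y=g(x)+(\tr B_iX)_{i=0}^m+w,\qquad x\in\R^n,\ X\succeq0,\ w\ge0 .
$$
Indeed, for a convex combination of points $g(x^j)$, take for $x$ and $X$ the weighted mean and covariance of the $x^j$. Conversely, write $X=\frac1n\sum_{j=1}^nv_jv_j^T$ and average the points $g(x\pm v_j)$. Now $\hat\gamma^Ty=g_{\hat\gamma}(x)+\tr B(\hat\gamma)X+\hat\gamma^Tw$ is a coercive function of $(x,X,w)$ on the closed set above. Hence it is bounded below, and the representations of a convergent sequence in $C$ have a convergent subsequence.
\end{proof}

\begin{lemma}\label{limit}
Let $g^k$ be quadratic systems whose coefficients converge to those of $g$. If every $\U(g^k)$ is convex, then so is $\U(g)$.
\end{lemma}

\begin{proof}
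Fix $x,x'\in\R^n$ and $\theta\in[0,1]$, and choose $x^k$ with $g^k(x^k)\le\theta g^k(x)+(1-\theta)g^k(x')$. The functions $g^k_{\hat\gamma}$ are uniformly coercive for large $k$, so $\{x^k\}$ is bounded. Any cluster point $\bar x$ satisfies $g(\bar x)\le\theta g(x)+(1-\theta)g(x')$.
\end{proof}

\begin{lemma}\label{trace}
If $L$ is a lexicographic flat, then $\U\cap\conv g(L)=g(L)$.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the minimum value at step $j$ of \eqref{lex}. Suppose that $y=g(x)+w\in\conv g(L)$ with $x\in\R^n$ and $w\ge0$. Then $g_{\gamma^j}(x)+(\gamma^j)^Tw=\mu_j$ for all $j$. If $x\in L_{j-1}$, this forces $x\in L_j$ and $(\gamma^j)^Tw=0$. By induction, $x\in L$ and $(\gamma^m)^Tw=0$. Thus $w=0$ and $y\in g(L)$. The reverse inclusion is clear.
\end{proof}

\section{Main results}

We begin with the characterization that is valid for all data satisfying ${\rm(D)}$.

\begin{theorem}\label{main}
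Under ${\rm(D)}$, the following statements are equivalent:
\begin{description}
\item[$(i)$] $\U(f,g_1,\ldots,g_m)$ is convex;
\item[$(ii)$] $g(L)$ is convex for every lexicographic flat $L$;
\item[$(iii)$] $g(L)$ is convex for every lexicographic flat $L$ with $\dim L\le m(m-1)$;
\item[$(iv)$] $g(L)^\infty\ne\{0\}$ for every lexicographic flat $L$ with $1\le\dim L\le m(m-1)$.
\end{description}
\end{theorem}

For $m=1$ condition $(iv)$ is vacuous, in agreement with \cite{Polyak,TuyTuan}. Large flats can be ignored because of the next proposition. Its first step adapts the covering argument behind Karasev's topological central point theorem \cite{Karasev}; see also \cite{Crabb}. Values attained on every subspace of a given codimension were used in \cite{LLPS} to find star centers of matricial ranges.

\begin{proposition}\label{recession}
Let $L$ be a flat and $p:=\dim\aff g(L)$. If $\dim L>p(p-1)$, then $g(L)^\infty\ne\{0\}$.
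\end{proposition}

\begin{proof}
Let $V$ and $E$ be the linear spaces parallel to $L$ and to $\aff g(L)$. By \eqref{expand}, $Q(v)$ and $Dg(x)v$ belong to $E$ for all $x\in L$ and $v\in V$. Put
$$
S:=\{v\in V:v^TB(\hat\gamma)v=1\},\qquad \Pi:=\{d\in E:\hat\gamma^Td=1\}.
$$
Then $S$ is the unit sphere of a Euclidean norm on $V\neq\{0\}$, $Q(S)\subset\Pi$, and $\dim\Pi=p-1$.

\medskip\noindent
{\it Step 1. There is $d\in\Pi$ such that every linear map $T:V\to\R^{p-1}$ vanishes at some $v\in S$ with $Q(v)=d$.}

For $p=1$ this is clear. Let $p\ge2$ and suppose that the claim fails. Then for each $d\in\Pi$ there is a linear map $T_d:V\to\R^{p-1}$ such that
$$
d\in O_d:=\Pi\setminus Q(S\cap\ker T_d).
$$
The sets $O_d$ are open in $\Pi$, since $S\cap\ker T_d$ is compact. Take a $(p-1)$-simplex in $\Pi$ containing $Q(S)$. Subdivide it barycentrically, at least once, until the open star of each vertex $a$ lies in some set $O_{d(a)}$. This is possible by the Lebesgue number lemma.

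Each vertex is the barycenter of a simplex of the preceding subdivision. Color it by the dimension of that simplex. There are $p$ colors, and the vertices of any simplex of the final subdivision have distinct colors. Let $\phi_a$ be the piecewise affine function equal to $1$ at $a$ and to $0$ at the other vertices, and define
$$
\Psi_c(v):=\sum_{a\text{ of color }c}\phi_a(Q(v))\,T_{d(a)}v,\qquad v\in S,\quad c=0,\ldots,p-1 .
$$
The map $\Psi=(\Psi_0,\ldots,\Psi_{p-1}):S\to\R^{p(p-1)}$ is continuous, and it is odd because $Q$ is even.

Given $v\in S$, choose a vertex $a$ with $\phi_a(Q(v))>0$, and let $c$ be its color. No other vertex of color $c$ contributes to $\Psi_c(v)$. Moreover, $T_{d(a)}v\ne0$ because $Q(v)\in O_{d(a)}$. Thus $\Psi$ has no zero. Since $S$ is a sphere of dimension at least $p(p-1)$, this contradicts the Borsuk--Ulam theorem.

\medskip\noindent
{\it Step 2. The vector $d\ne0$ from Step 1 belongs to $g(L)^\infty$.}

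Fix $x\in L$. Apply Step 1 to the composition of $Dg(x):V\to E$ with the quotient map $E\to E/\R d\cong\R^{p-1}$. We obtain $v\in V$ and $\kappa\in\R$ with $Q(v)=d$ and $Dg(x)v=\kappa d$. Hence
$$
g(x+tv)=g(x)+(t^2+\kappa t)d .
$$
The polynomial $t^2+\kappa t$ takes every nonnegative value, so $g(x)+\R_+d\subset g(L)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Lemma~\ref{trace} gives $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is trivial. If $g(L)$ is convex and $v\ne0$ is parallel to $L$, then $0\ne Q(v)\in g(L)^\infty$ by \eqref{expand}. Thus $(iii)\Rightarrow(iv)$.

Assume $(iv)$, and suppose that $C=\conv\U$ differs from $\U$. Each point of $C$ lies in the relative interior of exactly one face of $C$ \cite[Theorem~18.2]{Rockafellar}. Choose $y\in C\setminus\U$ for which this face $G$ has the least possible dimension $p$. By Lemma~\ref{closed}, $G$ is closed. Each point of $G\setminus\ri G$ lies in the relative interior of a face of smaller dimension, so $G\setminus\ri G\subset\U$. It follows that
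\begin{equation}\label{exit}
\text{if $d$ is parallel to $\aff G$ and $\hat\gamma^Td>0$, then $y-td\in G\cap\U$ for some $t\ge0$.}
\end{equation}
Indeed, by Lemma~\ref{closed} there is a largest $t$ with $y-td\in G$, and that point is not in $\ri G$.

We now describe $G$. Starting from $G_0=C$, $L_0=\R^n$ and $\gamma^0=0$, we construct faces $G_j\ni y$ of $C$, flats $L_j$ and vectors $\gamma^j\ge0$ such that $u\mapsto(\gamma^j)^Tu$ is constant on $G_j$ and
\begin{equation}\label{face}
G_j=\conv g(L_j)+\{w\ge0:(\gamma^j)^Tw=0\}.
\end{equation}
Suppose that $y\notin\ri G_j$. Then some linear function $u\mapsto\eta^Tu$ is nonconstant on $G_j$ and attains its minimum over $G_j$ at $y$. Let $G_{j+1}$ be its set of minimizers. This is a face of $C$, and $\dim G_{j+1}<\dim G_j$.

By \eqref{face}, $\eta_i\ge0$ whenever $\gamma^j_i=0$. Hence, for large $\tau$, the vector $\gamma^{j+1}:=\eta+\tau\gamma^j$ is nonnegative and is positive wherever $\gamma^j$ is. It defines the same set of minimizers over $G_j$ as $\eta$ does. Minimizing separately over the two summands in \eqref{face}, we obtain \eqref{face} for $j+1$, with $L_{j+1}:=\argmin_{L_j}g_{\gamma^{j+1}}\neq\emptyset$.

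The construction stops at an index $s$ with $y\in\ri G_s$. Then $G_s=G$ and $p\le m+1-s$. If $\gamma^s_i=0$ for some $i$, then \eqref{exit} applies to $d=e_i$ and gives $y\in\U+\R_+e_i=\U$, which is false. Therefore $\gamma^s>0$, $s\ge1$, and $G=\conv g(L)$ with $L:=L_s$. Since $y\notin g(L)$, we have $p\ge1$ and $\dim L\ge1$. Consequently $s\le m$ and $p\le m$, and $L$ is a lexicographic flat.

There is a nonzero $d\in g(L)^\infty$. This follows from $(iv)$ if $\dim L\le m(m-1)$, and from Proposition~\ref{recession} otherwise. The vector $d$ is parallel to $\aff G$. Also $\hat\gamma^Td>0$, since otherwise a ray would lie in the image under $g$ of a sublevel set of $g_{\hat\gamma}$, which is compact. By \eqref{exit} and Lemma~\ref{trace}, $y-td\in g(L)$ for some $t\ge0$. Hence $y\in g(L)\subset\U$, a contradiction.
\end{proof}

We next derive a condition stated directly in terms of the data. Define
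$$
\Sigma:=\Big\{\gamma>0:\ \sum_{i=0}^m\gamma_i=1,\ \lambda_{\min}(B(\gamma))=0\Big\},\qquad
Z:=\bigcup_{\gamma\in\Sigma}\big(b(\gamma)+\range B(\gamma)\big)\subset\R^n,
$$
and consider the condition
\begin{description}
\item[${\rm(H)}$] $0\notin\inter Z$.
\end{description}
For $z\in\R^n$, let $g^z$ be the tilted system $g_i^z(x):=g_i(x)-z^Tx$, $i=0,\ldots,m$. Tilting preserves ${\rm(D)}$ and $\Sigma$, and it replaces $Z$ by $Z-z$.

\begin{theorem}\label{tilt}
Assume ${\rm(D)}$, and let $N:=\{z\in\R^n:\U(g^z)\text{ is not convex}\}$. Then $N\subset\inter Z$, and $Z\setminus N$ has Lebesgue measure zero. In particular:
\begin{description}
\item[$(a)$] if ${\rm(H)}$ holds, then $\U(f,g_1,\ldots,g_m)$ is convex;
\item[$(b)$] for fixed $B_0,\ldots,B_m$ and almost all $(b_0,\ldots,b_m)$, the converse of $(a)$ holds;
\item[$(c)$] $\U(g^z)$ is convex for all $z$ near $0$ if and only if $0\notin{\rm cl}(\inter Z)$.
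\end{description}
\end{theorem}

\begin{proof}
Suppose first that $0\notin Z$. For $\varepsilon>0$, the system $h_i:=g_i+\varepsilon g_{\hat\gamma}$, $i=0,\ldots,m$, satisfies ${\rm(D)}$. If $0\ne\gamma\ge0$, then $h_\gamma$ is a positive multiple of some $g_{\gamma'}$ with $\gamma'>0$ and $\sum_i\gamma'_i=1$. If this function has a minimizer, then $B(\gamma')\succeq0$ and $0\in b(\gamma')+\range B(\gamma')$. As $0\notin Z$, we get $B(\gamma')\succ0$, so the minimizer is unique. Thus all lexicographic flats of $h$ are points, and $\U(h)$ is convex by Theorem~\ref{main}. Letting $\varepsilon\to0$ in Lemma~\ref{limit} shows that $\U(g)$ is convex.

Applied to $g^z$, this argument gives $N\subset Z$. The set $N$ is open by Lemma~\ref{limit}, so $N\subset\inter Z$.

The semialgebraic set $\Sigma$ is a finite union of $C^\infty$ submanifolds without boundary \cite[Proposition~2.9.10]{BCR}. For each such manifold $\mathcal M$, consider
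$$
\Phi:\mathcal M\times\R^n\to\R^n,\qquad \Phi(\gamma,x):=\nabla g_\gamma(x)=2B(\gamma)x+b(\gamma).
$$
The images of these maps cover $Z$. By Sard's theorem, it suffices to prove that $z:=\Phi(\gamma,x)\in N$ whenever the derivative
$$
(\eta,u)\mapsto\nabla g_\eta(x)+2B(\gamma)u,\qquad \eta\in T_\gamma\mathcal M,\ u\in\R^n,
$$
is onto.

Put $V:=\ker B(\gamma)\neq\{0\}$. Then $L:=x+V=\argmin g^z_\gamma$ is a lexicographic flat of $g^z$. For $v\in V$, the function $\gamma'\mapsto v^TB(\gamma')v$ is nonnegative on $\mathcal M$ and vanishes at $\gamma$. Hence
\begin{equation}\label{tangent}
\eta^TQ(v)=0\qquad\forall v\in V,\ \forall\eta\in T_\gamma\mathcal M .
\end{equation}
Moreover, $\sum_i\eta_i=0$ for these $\eta$, so $g^z_\eta=g_\eta$.

Suppose that $z\notin N$, and take $0\ne v\in V$. By Theorem~\ref{main} and \eqref{expand}, there is $w\in V$ with
$$
g^z(x)+Q(v)=g^z(x+w).
$$
Multiplying by $\eta\in T_\gamma\mathcal M$ and using \eqref{tangent}, we find $\nabla g_\eta(x)^Tw=0$. Since also $B(\gamma)w=0$, the vector $w$ is orthogonal to the range of the derivative. Thus $w=0$ and $Q(v)=0$, contrary to ${\rm(D)}$. This proves that $Z\setminus N$ is a null set.

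Statements $(a)$ and $(c)$ follow at once. For $(b)$, the set of tuples $(b_0,\ldots,b_m)$ for which $\U$ is convex and $0\in Z$ is semialgebraic, hence measurable. It meets each translate of the subspace $\{(z,\ldots,z):z\in\R^n\}$ in a null set. By Fubini's theorem it is a null set.
\end{proof}

\begin{remark}\label{compare}
In our notation, \cite[Theorem~3.1]{Source} assumes that $B_i\succeq0$ for $i\ge1$, that $B_{i_0}\succ0$ for some $i_0\ge1$, and that for some $\lambda\in\R$:
\begin{description}
\item[${\rm(H_1)}$] $B_0+\lambda B_{i_0}\succeq0$;
\item[${\rm(H_2)}$] some $v\ne0$ satisfies $(B_0+\lambda B_{i_0})v=0$, $(b_0+\lambda b_{i_0})^Tv\le0$, and $B_iv=0$, $b_i^Tv\le0$ for $i\notin\{0,i_0\}$.
\end{description}
Here the recession cone in ${\rm(H_2)}$ is written out by \cite[Lemma~2.1]{Source}. These assumptions include ${\rm(D)}$. Moreover,
\begin{equation}\label{split}
B(\gamma)=\gamma_0(B_0+\lambda B_{i_0})+(\gamma_{i_0}-\lambda\gamma_0)B_{i_0}+\sum_{i\ne0,i_0}\gamma_iB_i .
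\end{equation}
For $\gamma\ge0$, this matrix is positive definite if $\gamma_{i_0}>\lambda\gamma_0$, and $v^TB(\gamma)v<0$ if $\gamma_{i_0}<\lambda\gamma_0$. On $\Sigma$ we therefore have $\gamma_{i_0}=\lambda\gamma_0$, $B(\gamma)v=0$ and $b(\gamma)^Tv\le0$. So $Z$ lies in the half-space $\{z:z^Tv\le0\}$, and ${\rm(H)}$ holds. Thus Theorem~\ref{tilt}$(a)$ contains \cite[Theorem~3.1]{Source}.
\end{remark}

\begin{remark}
Under ${\rm(D)}$, two other known hypotheses imply ${\rm(H)}$. Suppose, as in \cite{JeyakumarLeeLi}, that all $b_i$ and all off-diagonal entries of the $B_i$ are nonpositive. For $\gamma\in\Sigma$, the entrywise absolute value of a null vector of $B(\gamma)$ is again a null vector, so $Z$ contains no positive vector. Suppose instead that $\dim\ker B(\gamma)\ge m$ on $\Sigma$, as for the quadratic matrix programs in \cite{Beck}. Since $\dim\Sigma\le m-1$, the semialgebraic set $Z$ has dimension at most $(m-1)+(n-m)<n$.

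Multipliers for which $B(\gamma)$ is singular and positive semidefinite and $b(\gamma)\in\range B(\gamma)$ are the basis of the tests in \cite{Dymarsky,DGVP}, and it is observed in \cite{DGVP} that they typically produce nonconvexity. Theorem~\ref{tilt} needs no genericity of the Hessians and no restriction on their kernels. Perturbing linear terms to remove such multipliers is a known device; see \cite{WK}.
\end{remark}

The exceptional set in Theorem~\ref{tilt}$(b)$ is empty when the cone of convex multipliers
$$
\Gamma:=\{\gamma\in\R^{m+1}_+:B(\gamma)\succeq0\}
$$
is polyhedral, for instance when the $B_i$ are simultaneously diagonalizable. Conditions like $(iii)$ below, imposed on all semidefinite faces of $\Gamma$, are known to be sufficient for exactness of the semidefinite relaxation \cite{WK,KW}; see also \cite{HoNguyen}. The new point is necessity.

\begin{theorem}\label{poly}
Assume ${\rm(D)}$, and let $\Gamma$ be polyhedral. The following statements are equivalent:
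\begin{description}
\item[$(i)$] $\U(f,g_1,\ldots,g_m)$ is convex;
\item[$(ii)$] ${\rm(H)}$ holds;
\item[$(iii)$] for each facet $F$ of $\Gamma$ containing a positive vector, there is $v\ne0$ such that $B(\gamma)v=0$ and $b(\gamma)^Tv\le0$ for all $\gamma\in F$.
\end{description}
\end{theorem}

\begin{proof}
The cone $\Gamma$ is full-dimensional. A positive $\gamma\in\Gamma$ is an interior point if and only if $B(\gamma)\succ0$, since an interior point satisfies $B(\gamma)\succeq\varepsilon B(\hat\gamma)$ for some $\varepsilon>0$. Theorem~\ref{tilt} gives $(ii)\Rightarrow(i)$.

$(i)\Rightarrow(iii)$. Choose a positive $\gamma\in\ri F$ and $0\ne u\in\ker B(\gamma)$. The function $\eta\mapsto\eta^TQ(u)$ is nonnegative on $F$ and vanishes at $\gamma$, so it vanishes on $F$. Since $Q(u)\ne0$ and $\gamma>0$, some component of $Q(u)$ is negative. By convexity and \eqref{expand}, there are points $x_t$ with $g(x_t)\le g(0)+t^2Q(u)$, and necessarily $\|x_t\|\to\infty$ as $t\to\infty$. These points lie in the closed convex set
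$$
\{x:g_\eta(x)\le g_\eta(0)\ \ \forall\eta\in F\}.
$$
This set is unbounded and contains $0$, so it contains a ray $\R_+v$ with $v\ne0$. As $B(\eta)\succeq0$, we conclude that $B(\eta)v=0$ and $b(\eta)^Tv\le0$ for all $\eta\in F$.

$(iii)\Rightarrow(ii)$. Let $F_1,\ldots,F_r$ be the facets in $(iii)$, with vectors $v_1,\ldots,v_r$. They cover $\Sigma$, so $Z=\emptyset$ if $r=0$. For $j\ne l$, the linear function $\gamma\mapsto v_j^TB(\gamma)v_l$ vanishes on $F_j\cup F_l$, which spans $\R^{m+1}$. Hence $\bar z:=B(\hat\gamma)\sum_lv_l$ satisfies $\bar z^Tv_j=v_j^TB(\hat\gamma)v_j>0$ for every $j$. On the other hand, each $z\in Z$ satisfies $z^Tv_j\le0$ for some $j$. So $t\bar z\notin Z$ for all $t>0$.
\end{proof}

As an application, we obtain converses of Theorem~3.1 and Proposition~3.2 of \cite{Source}.

\begin{corollary}
$(a)$ Let $B_i\succeq0$ for $i\ge1$ and $B_{i_0}\succ0$ for some $i_0\ge1$. Suppose that ${\rm(H_1)}$ holds with $\lambda>0$, and that $B_0+\lambda B_{i_0}$ and the $B_i$, $i\notin\{0,i_0\}$, have a common nonzero null vector. Then $\U$ is convex if and only if ${\rm(H_2)}$ holds.

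$(b)$ Let $f(x)=x^TAx+a^Tx$ with $A$ symmetric, $h_1(x)=\|x-x_0\|^2-\alpha$, and $h_i(x)=b_i^Tx-\beta_i$ for $i=2,\ldots,m$. Put $\bar\lambda:=\lambda_{\min}(A)$. Then $\U(f,h_1,\ldots,h_m)$ is convex if and only if $\bar\lambda\ge0$ or there is $v\ne0$ with
$$
Av=\bar\lambda v,\qquad(a+2\bar\lambda x_0)^Tv\le0,\qquad b_i^Tv\le0,\quad i=2,\ldots,m .
$$
\end{corollary}

\begin{proof}
In $(a)$, identity \eqref{split} gives $\Gamma=\{\gamma\ge0:\gamma_{i_0}\ge\lambda\gamma_0\}$. Its only facet containing a positive vector is generated by $e_0+\lambda e_{i_0}$ and the $e_i$ with $i\notin\{0,i_0\}$. For this facet, Theorem~\ref{poly}$(iii)$ is ${\rm(H_2)}$. In $(b)$, all functions are convex if $\bar\lambda\ge0$. Otherwise apply $(a)$ with $i_0=1$ and $\lambda=-\bar\lambda$.
\end{proof}

In the first example all constraints are strictly convex. Hence ${\rm(H_2)}$ fails for $m\ge2$, while our results decide every instance. Recall that a symmetric matrix $M$ is \emph{copositive} if $\eta^TM\eta\ge0$ for all $\eta\ge0$.

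\begin{example}\label{copos}
Let $M$ be a symmetric $m\times m$ matrix. For $x=(t,u)\in\R\times\R^m$, put
$$
f(x)=-t^2,\qquad g_i(x)=t^2+\|u-te_i\|^2+(Mu)_i,\quad i=1,\ldots,m .
$$
We claim that \emph{$\U$ is convex if and only if $M$ or $-M$ is copositive}.

For $\gamma=(\gamma_0,\eta)$ with $\eta>0$ and $\sum_i\eta_i=1$, we have
$$
g_\gamma(x)=(2-\|\eta\|^2-\gamma_0)t^2+\|u-t\eta\|^2+\eta^TMu .
$$
Up to positive scaling, $\Sigma$ thus consists of the vectors $(2-\|\eta\|^2,\eta)$. The corresponding kernel is spanned by $v=(1,\eta)>0$, and $b(\gamma)^Tv=\eta^TM\eta$. If $M$ is copositive, then $Z$ contains no $z<0$. If $-M$ is copositive, then $Z$ contains no $z>0$. In both cases ${\rm(H)}$ holds.

Otherwise $\eta^TM\eta$ changes sign along a segment in the open simplex. Being a polynomial of degree at most two, it has a simple zero there. This gives $\eta>0$ with $\eta^TM\eta=0$ and $M\eta\ne0$. For $\gamma=(2-\|\eta\|^2,\eta)$, the minimizers of $g_\gamma$ form the lexicographic flat
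$$
L=\{x(t):t\in\R\},\qquad x(t):=\big(t,\ t\eta-\tfrac12M\eta\big).
$$
The coefficient of $t$ in $g_i(x(t))$ is $2(M\eta)_i$, so $g(x(1))\ne g(x(-1))$. These are the only two points of $g(L)$ with first coordinate $-1$, so their midpoint is not in $g(L)$. By Theorem~\ref{main}, $\U$ is not convex.
\end{example}

The next example shows that ``almost all'' cannot be replaced by ``all'' in Theorem~\ref{tilt}$(b)$.

\begin{example}
Let $n=m=2$, and let $(s_i,t_i)$, $i=0,1,2$, be the vertices of a triangle whose interior contains the closed unit disc. Put
$$
g_i(x)=\|x\|^2+s_i(x_1^2-x_2^2)+2t_ix_1x_2 .
$$
Then ${\rm(D)}$ holds. The matrices $B(\gamma)$, $\gamma\in\Sigma$, are all the matrices $2uu^T$ with $\|u\|=1$. So $Z=\R^2$, and ${\rm(H)}$ fails. However, $B(\gamma)\ne0$ for $0\ne\gamma\ge0$, so each lexicographic flat is $\{0\}$ or a line through $0$. Its image is a point or a ray. Hence $\U$ is convex, although $\U(g^z)$ is nonconvex for almost every $z$.
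\end{example}

The last example shows that the dimension bound in Theorem~\ref{main} must grow with $m$.

\begin{example}\label{lower}
Let $r\ge2$ and $m=r(r+1)/2$. For $X\in\R^{r\times(r-1)}$, let $g_1,\ldots,g_m$ be the entries of $XX^T$ on and above the diagonal, and let $f=-\sum_{i=1}^mg_i$. The sum of the diagonal entries is strictly convex, so ${\rm(D)}$ holds. Each $g_\gamma$ has the form $\tr X^TSX$ with $S$ symmetric. By induction on the steps of \eqref{lex}, each lexicographic flat is $\{X:\range X\subset V\}$ for some subspace $V\subset\R^r$.

If $V\ne\R^r$, the matrices $XX^T$ fill the convex cone of positive semidefinite matrices with range in $V$. The case $V=\R^r$ occurs for $\gamma=(1,\ldots,1)$ and gives the nonconvex set of singular positive semidefinite matrices. Thus $\U$ is not convex, and the only lexicographic flat with a nonconvex image has dimension $r(r-1)=2m-2r$.
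\end{example}

\section{Recognition of hidden convexity}

In this section the data are rational, and running time is measured in the Turing model. Ramana and Goldman \cite{RamanaGoldman} showed that recognizing convex joint ranges of general quadratic maps is NP-hard. Because the bound in Theorem~\ref{main} does not depend on $n$, a fixed number of functions is tractable under ${\rm(D)}$.

\begin{theorem}\label{complexity}
$(a)$ For each fixed $m$, there is a polynomial-time algorithm that decides whether $\U(f,g_1,\ldots,g_m)$ is convex for systems satisfying ${\rm(D)}$.

$(b)$ If $m$ is part of the input, this problem is coNP-hard, even when $n=m+1$, $f(x)=-x_1^2$, and $g_1,\ldots,g_m$ are strictly convex.
\end{theorem}

\begin{proof}
$(a)$ A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees and coefficient sizes of its polynomials \cite{Renegar}. We express the failure of Theorem~\ref{main}$(iii)$ by polynomially many such sentences.

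Write $\hat x=(x,1)$ and $g_i(x)=\hat x^TW_i\hat x$ with $W_i$ symmetric, and let $e$ be the last unit vector of $\R^{n+1}$. For a flat $L$, let $P$ be the orthogonal projector onto $\hat L:={\rm span}\{\hat x:x\in L\}$. Given $\gamma$ and $\mu\in\R$, put
\begin{equation}\label{Y}
Y:=P\Big(\sum_{i=0}^m\gamma_iW_i-\mu ee^T\Big)P+I-P .
\end{equation}
The multiples of the vectors $\hat x$, $x\in L$, are dense in $\hat L$. Hence $Y\succeq0$ if and only if $g_\gamma\ge\mu$ on $L$. In that case, $Y\hat x=0$ if and only if $x\in L$ and $g_\gamma(x)=\mu$. So $\mu$ is the attained minimum of $g_\gamma$ over $L$ exactly when $Y\succeq0$ and $\ker Y\not\subset e^\perp$. Then $\ker Y=\widehat{L'}$, where $L':=\argmin_Lg_\gamma$.

By the spectral theorem, $Y$ is positive semidefinite with nullity $k$ if and only if
\begin{equation}\label{char}
\det(tI+Y)=t^k\chi(t),\quad\text{where all $n+2-k$ coefficients of $\chi$ are positive.}
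\end{equation}
The orthogonal projector onto $\ker Y$ is then $\chi(-Y)/\chi(0)$.

Fix $k_1,\ldots,k_m\in\{1,\ldots,n+1\}$ with $k_m\le m(m-1)+1$, and a set $J$ of $k_m$ column indices. There are polynomially many such choices. Treat $(\gamma^j,\mu_j)$, $j=1,\ldots,m$, as $m(m+2)$ indeterminates, and set $P_0:=I$. For $j=1,\ldots,m$, define $Y_j$ by \eqref{Y} from $P_{j-1},\gamma^j,\mu_j$. Let $\chi_j$ be the quotient of $\det(tI+Y_j)$ on division by $t^{k_j}$, and set $P_j:=\chi_j(-Y_j)/\chi_j(0)$. Discard the choice if some $\chi_j(0)$ vanishes identically.

Represent each matrix by polynomial entries over a common denominator. Each of the $m$ steps increases degrees and coefficient sizes at most polynomially, and the number of indeterminates is fixed. Hence all these polynomials can be computed in polynomial time, the determinants by interpolation.

Let $R$ consist of the columns of $P_m$ indexed by $J$. Impose the conditions
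$$
\gamma^j\ge0,\quad \text{\eqref{char} for }(Y_j,k_j),\quad P_je\ne0\quad(j=1,\ldots,m),\qquad\gamma^m>0,\qquad\det R^TR\ne0 .
$$
By induction on $j$, they make all denominators nonzero, so they can be written as polynomial sign conditions. By the first part of the proof, any solution defines a lexicographic flat $L$ of dimension $k_m-1$ with $\hat L=\range R$. Conversely, every lexicographic flat of dimension at most $m(m-1)$ arises from one of the choices. For such a solution,
$$
g(L)=\big\{(\xi^TR^TW_iR\xi)_{i=0}^m:\ \xi\in\R^{k_m},\ e^TR\xi=1\big\}.
$$
The assertion that this set is nonconvex for some solution is a first-order sentence whose number of variables is bounded in terms of $m$ alone. This proves $(a)$.

$(b)$ Deciding whether a rational symmetric matrix $M_0$ is copositive is coNP-complete \cite{MurtyKabadi}. The matrix $M:={\rm diag}(M_0,1)$ is copositive exactly when $M_0$ is, and $-M$ is never copositive. Now apply Example~\ref{copos}.
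\end{proof}

\begin{remark}
Joint ranges are a special case. Suppose that some real linear combination of $B_1,\ldots,B_m$ is positive definite, and put $f:=-\sum_{i=1}^mg_i$. Adding a multiple of $(1,\ldots,1)$ to $\gamma$ does not change $g_\gamma$. Hence ${\rm(D)}$ holds and $\R^n$ is a lexicographic flat. By Theorem~\ref{main}, $\U$ is convex if and only if $(g_1,\ldots,g_m)(\R^n)$ is. So the convexity of this joint range is also decidable in polynomial time for fixed $m$.
\end{remark}

\section{S-lemma, global optimality and strong duality}

Standard separation arguments turn our criteria into statements about the problems
\begin{equation}\tag{$P_\omega$}
\varphi(\omega):=\inf\{f(x):g_i(x)\le\omega_i,\ i=1,\ldots,m\},\qquad\omega\in\R^m,
\end{equation}
where $\inf\emptyset=+\infty$. By ${\rm(D)}$, the sets $\{x:g(x)\le y\}$ are compact. So the infimum is attained whenever $(P_\omega)$ is feasible.

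\begin{theorem}
Under ${\rm(D)}$, the following statements are equivalent:
\begin{description}
\item[$(i)$] the conditions of Theorem~\ref{main} hold;
\item[$(ii)$] {\rm[Zero duality gap]} for every $\omega\in\R^m$,
$$
\varphi(\omega)=\sup_{\lambda\in\R^m_+}\inf_{x\in\R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_i(g_i(x)-\omega_i)\Big\};
$$
\item[$(iii)$] {\rm[S-lemma]} for every $y\in\R^{m+1}$ such that $g(x)\le y$ has no solution, there is $\gamma\ge0$ with $g_\gamma(x)>\gamma^Ty$ for all $x\in\R^n$.
\end{description}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. Let $r<\varphi(\omega)$ and $y:=(r,\omega)$. Then $y$ lies outside the closed convex set $\U=C$. So $\inf g_\gamma>\gamma^Ty$ for some $\gamma\ge0$. This inequality survives the addition of a small positive multiple of $\hat\gamma$ to $\gamma$, so we may scale to $\gamma_0=1$. Thus the dual value exceeds $r$, and weak duality gives equality.

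$(ii)\Rightarrow(iii)$. If $y=(r,\omega)\notin\U$, then $r<\varphi(\omega)$ by attainment. Take $\gamma=(1,\lambda)$, where $\lambda$ has dual value greater than $r$.

$(iii)\Rightarrow(i)$. Each $y\notin\U$ is excluded by an open half-space containing $\U$. Hence $\U$ is an intersection of convex sets.
\end{proof}

\begin{corollary}
Assume ${\rm(D)}$ and one of the conditions of Theorem~\ref{main}; by Theorem~\ref{tilt}, ${\rm(H)}$ suffices. Suppose that $g_i(x^0)<0$, $i=1,\ldots,m$, for some $x^0$. Then a feasible point $\bar x$ of $(P_0)$ is a global minimizer if and only if there is $\gamma=(1,\lambda)\ge0$ such that
$$
2B(\gamma)\bar x+b(\gamma)=0,\qquad\lambda_ig_i(\bar x)=0\quad(i=1,\ldots,m),\qquad B(\gamma)\succeq0 .
$$
Any such $\lambda$ solves the dual problem.
\end{corollary}

\begin{proof}
If $\bar x$ is optimal, then $(f(\bar x),0)$ is a boundary point of the convex set $\U$. So $g_\gamma\ge\gamma_0f(\bar x)$ on $\R^n$ for some nonzero $\gamma\ge0$. Evaluation at $x^0$ shows that $\gamma_0>0$, and we scale to $\gamma_0=1$. Evaluation at $\bar x$ gives complementarity and shows that $\bar x$ minimizes $g_\gamma$. This yields the other two conditions. Conversely, the three conditions give $\inf g_\gamma=g_\gamma(\bar x)=f(\bar x)$, so $\bar x$ and $\lambda$ are optimal by weak duality.
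\end{proof}

\section{Conclusions}

For quadratic systems with a strictly convex nonnegative combination, hidden convexity is determined by the lexicographic flats of dimension at most $m(m-1)$. This makes it decidable in polynomial time for fixed $m$, although the algorithm is only of theoretical interest. Condition ${\rm(H)}$ extends the sufficient condition of \cite{Source}. It is necessary for almost all linear terms, and for all of them in the polyhedral case.

Two questions remain. We have not treated systems that violate ${\rm(D)}$; such systems are included in \cite{TuyTuan} for two functions and in \cite{TuanHuy} for three forms. We also do not know whether the best dimension bound in Theorem~\ref{main} is linear in $m$, as in Example~\ref{lower}, or of higher order.

\end{document}
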